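# Short Proofs of the Extension and Duality Theorems for M-concave Functions on Finite Base Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Murota (1996) proved two main theorems on functions that are defined on a finite integral base set and satisfy a quantitative form of Steinitz's exchange property. One characterizes these functions by their concave extensions. The other is a Fenchel-type min-max formula, with primal integrality and, for integer-valued functions, dual integrality. We prove both theorems in their original strength directly from the exchange axioms. The proofs share one lemma, which produces a supporting linear function by a single extremal choice. They use no local exchange theorem, polymatroid intersection theorem, augmenting path or unimodularity argument.

**Keywords:** M-concave function, exchange property, concave extension, Fenchel duality, valuated matroid.

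**AMS Classifications:** 90C27, 90C25, 05B35.

## 1 Introduction

Discrete convex analysis rests on the observation that an exchange axiom can do for functions on the integer lattice what concavity does for functions of real variables. Let $V$ be a finite nonempty set, and let $\chi_u$ be the unit vector of $u\in V$. A finite nonempty set $B\subseteq\mathbf Z^V$ is an (integral) *base set* if it satisfies:

**(B1)** Whenever $x,y\in B$ and $x(u)>y(u)$, some $v$ with $x(v)<y(v)$ has $x-\chi_u+\chi_v\in B$.

The convex hull of a base set is an *integral base polytope*. A function $\omega:B\to\mathbf R$ on a base set is *M-concave* if it satisfies:

**(EXC)** Whenever $x,y\in B$ and $x(u)>y(u)$, some $v$ with $x(v)<y(v)$ has $x-\chi_u+\chi_v\in B$, $y+\chi_u-\chi_v\in B$ and
$$\omega(x)+\omega(y)\le\omega(x-\chi_u+\chi_v)+\omega(y+\chi_u-\chi_v).$$

For $B\subseteq\{0,1\}^V$ these are the valuated matroids of Dress-Wenzel [5]. Murota [12] justified the word "concave" by two theorems:

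- **Extension** [12, Theorem 4.6]. A function on a base set is M-concave exactly when it has a concave extension all of whose linear perturbations have an integral base polytope as their set of maximizers.
- **Duality** [12, Theorem 6.4]. If $\omega$ and $-\zeta$ are M-concave, the maximum of $\omega-\zeta$ over lattice points equals the value of the Fenchel dual. For integer-valued functions the dual variable can be taken integral.

The proof of the extension theorem in [12], and again in the monograph [14], first shows that (EXC) need only be checked for pairs at $\ell_1$-distance four. It then examines the configurations around the midpoint of such a pair. Murota-Shioura [17] use the same local exchange theorem for a related characterization.

The duality theorem has been approached in several ways. In [12] it is derived from Frank's discrete separation theorem [8] and an optimality criterion from the theory of submodular flows [13]. The monograph [14] combines convex separation with Edmonds' intersection theorem [6] and the integrality of subdifferentials. Murota's note [15] gives a more direct, algorithmic proof of the optimality criterion. A geometric route goes through the theorem of Danilov-Koshevoy [3] on Minkowski sums and unimodular systems (see also Baldwin-Klemperer [1], Murota-Tamura [18] and Lang-Yang [11]). On that route one first establishes concave extensibility and determines the edge directions of the maximizer polytopes, and dual integrality takes a further argument.

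We obtain both theorems from the following property of $\omega$:

**(MAX)** For every $p\in\mathbf R^V$, the maximizers of $\omega(x)+\langle p,x\rangle$ over $B$ form a base set.

That (EXC) implies (MAX) is immediate. The rest has three parts:

- Under (MAX), for given $x\in B$ and $u\in V$, all points of $B$ of the form $x-\chi_u+\chi_v$ are maximizers for one common $p$, which can be taken integral if $\omega$ is integer-valued (Lemma 3.2).
- Applying this lemma at two points $x,y$, and joining the two vectors by a segment, gives (EXC) for that pair, whatever its distance. The extension theorem follows (Theorem 4.4).
- Property (MAX) passes to convolutions. Applying the lemma to a convolution at the origin gives the min-max formula, dual attainment and dual integrality together (Theorem 5.1).

The saving lies in the whole argument, counted from the axioms: none of the intermediate theorems named above is quoted or proved along the way. Section 5 does not depend on Section 4, apart from a closing remark.

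**Remark 1.1** The theorems are Murota's, and several of the devices are also known. The facts in Section 2 and Lemma 4.1 are classical [6], [9], and the proof of Lemma 2.3 is the nearest-decomposition argument familiar from matroid union and from sums of jump systems [2]. The change of $p$ in Lemma 3.2 is the usual dual step of primal-dual algorithms (cf. Frank [7]), and for M-concave functions its conclusion follows from the known description of subdifferentials [14]. Passing from an intersection to a sum is standard in matroid theory and in equilibrium theory [4]. Lemma 4.2 is a form of the gross substitutes property of Kelso-Crawford [10]. The idea of deriving an exchange inequality from extremal subgradients at two points comes from the conjugacy theory of Murota-Shioura [16] in continuous variables; a related comparison of supporting prices appears in [11]. Our contribution is the direct proof of Lemma 3.2 from (MAX) and the reduction of both theorems to it. □

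## 2 Sets with the Exchange Property

### 2.1 Definitions

For $X\subseteq V$ and $x\in\mathbf R^V$ we put $\chi_X:=\sum_{v\in X}\chi_v$ and $x(X):=\sum_{v\in X}x(v)$. Distances are measured by $\|x\|:=\sum_v|x(v)|$. The convex hull of $B$ is written $\overline B$. All base sets in this paper are finite.

Given a base set $B$ and a point $x\in B$, we write $s\to t$ if $x-\chi_s+\chi_t\in B$. A set $X\subseteq V$ is *closed at $x$* if $s\in X$ and $s\to t$ imply $t\in X$. We define
$$S(B,x,u):=\{v\in V\mid x-\chi_u+\chi_v\in B\}.$$
This set always contains $u$.

### 2.2 Fundamental properties

**Lemma 2.1** *Let $B$ be a base set and $x\in B$.*

(1) *If $X$ is closed at $x$, then $x(X)\le y(X)$ for all $y\in B$.*

(2) *The relation $\to$ is transitive. Hence $S(B,x,u)$ is closed at $x$ for each $u$.*

(Proof) (1) Suppose not, and among the $y\in B$ with $y(X)<x(X)$ take one nearest to $x$. If $y(w)>x(w)$ for some $w\in X$, then (B1) for $(y,x,w)$ moves $y$ nearer to $x$ without increasing $y(X)$. Hence $y\le x$ on $X$. Choose $s\in X$ with $x(s)>y(s)$. By (B1), $s\to t$ for some $t$ with $x(t)<y(t)$. Then $t\notin X$, although $X$ is closed.

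(2) Let $s\to t\to w$, where we may assume that $s,t,w$ are distinct. The points $a:=x-\chi_t+\chi_w$ and $b:=x-\chi_s+\chi_t$ of $B$ satisfy $a-b=\chi_s+\chi_w-2\chi_t$. Thus (B1) for $(a,b,s)$ gives $a-\chi_s+\chi_t=x-\chi_s+\chi_w\in B$. □

Taking $X=V$ in (1) shows that $x(V)$ is constant on $B$.

**Lemma 2.2** *If $B$ is a base set and $z\in\mathbf Z^V\setminus B$, there is $d\in\mathbf Z^V$ with $\langle d,y-z\rangle\ge1$ for all $y\in B$. In particular, $B=\mathbf Z^V\cap\overline B$.*

(Proof) Let $x\in B$ be nearest to $z$. If $x(V)\ne z(V)$, one of $\pm\chi_V$ serves as $d$. Otherwise choose $u$ with $x(u)>z(u)$, and put $S:=S(B,x,u)$. No $v\in S$ has $x(v)<z(v)$, since $x-\chi_u+\chi_v$ would then be nearer to $z$. With Lemma 2.1 this gives $z(S)<x(S)\le y(S)$ for all $y\in B$. Take $d:=\chi_S$. □

**Lemma 2.3** *If $B_1$ and $B_2$ are base sets, so is $B_1+B_2:=\{x_1+x_2\mid x_i\in B_i\}$.*

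(Proof) Let $x=x_1+x_2$ and $y=y_1+y_2$ with $x_i,y_i\in B_i$, and let $x(u)>y(u)$. Consider the triples $(z_1,z_2,v)\in B_1\times B_2\times V$ with
$$z_1+z_2=x-\chi_u+\chi_v.$$
One such triple is $(x_1,x_2,u)$. Choose one that minimizes $\|z_1-y_1\|+\|z_2-y_2\|$.

If $z_i(v)>y_i(v)$ for some $i$, then (B1) gives a point $z_i-\chi_v+\chi_w\in B_i$ nearer to $y_i$. This yields a better triple, with $w$ in place of $v$. Hence $(z_1+z_2)(v)\le y(v)$. It follows that $v\ne u$ and $x(v)<y(v)$, as (B1) requires. □

## 3 Maximizers and Supporting Functions

### 3.1 Maximizers and concave closure

Let $\omega:B\to\mathbf R$ be a function on a base set. For $p\in\mathbf R^V$ we write
$$\omega[p](x):=\omega(x)+\langle p,x\rangle,\qquad B_p:=\operatorname{argmax}\omega[p].$$
The bracket notation is used for other functions as well.

The *concave closure* $\hat\omega:\overline B\to\mathbf R$ is given by
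$$\hat\omega(b):=\max\Big\{\sum_{y\in B}\lambda_y\omega(y)\ \Big|\ \lambda\ge0,\ \sum_{y\in B}\lambda_y=1,\ \sum_{y\in B}\lambda_yy=b\Big\}.$$
It is concave, and $\hat\omega[p](b)$ is the largest average of $\omega[p]$ over the representations of $b$ as a convex combination. Therefore
$$\hat\omega\ge\omega\ \text{ on }B,\qquad \max\hat\omega[p]=\max\omega[p],\qquad \operatorname{argmax}\hat\omega[p]=\overline{B_p}. \tag{3.1}$$

**Lemma 3.1** *If $\omega$ satisfies* (EXC)*, then $-B$ is a base set, and so are $B_p$ and $-B_p$ for every $p$. In particular, $\omega$ satisfies* (MAX)*.*

(Proof) The condition $y+\chi_u-\chi_v\in B$ in (EXC) is (B1) for $(-y,-x,u)$ in $-B$. The inequality in (EXC) is unchanged when $\omega$ is replaced by $\omega[p]$. So if $x,y\in B_p$, both exchanged points lie in $B_p$. This gives (B1) for $B_p$ and for $-B_p$. □

### 3.2 The support lemma

The next lemma is the common step in the two main proofs.

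**Lemma 3.2 (Support Lemma)** *Let $\omega$ satisfy* (MAX) *on a base set $B$. For every $x\in B$ and $u\in V$ there is $p\in\mathbf R^V$ such that*
$$x-\chi_u+\chi_v\in B_p\qquad(v\in S(B,x,u)).$$
*In particular, $x\in B_p$. If $\omega$ is integer-valued, $p$ can be chosen in $\mathbf Z^V$.*

(Proof) Put $K:=\mathbf Z$ if $\omega$ is integer-valued, and $K:=\mathbf R$ otherwise. Call $x$ *supported* if $x\in B_p$ for some $p\in K^V$.

First let $x$ be supported. Among the $p\in K^V$ with $x\in B_p$, choose one for which $X:=S(B_p,x,u)$ is largest. We must show that $X=S(B,x,u)$. If not, the set $Y:=\{y\in B\mid y(X)<x(X)\}$ is nonempty, since it contains $x-\chi_u+\chi_v$ for $v\in S(B,x,u)\setminus X$. Put
$$\lambda:=\min_{y\in Y}\frac{\omega[p](x)-\omega[p](y)}{x(X)-y(X)}\ \ge0,\qquad q:=p-\lambda\chi_X.$$
For every $y\in B$ we have
$$\omega[q](x)-\omega[q](y)=\omega[p](x)-\omega[p](y)-\lambda\,(x(X)-y(X))\ \ge0. \tag{3.2}$$
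This quantity is zero for $y=x-\chi_u+\chi_v$ with $v\in X$, and also for some $y\in Y$. Hence $x\in B_q$, $X\subseteq S(B_q,x,u)$, and $x$ does not minimize $y(X)$ over $y\in B_q$.

Lemma 2.1, applied to the base set $B_q$, now shows that $X\ne S(B_q,x,u)$. Take $v\in S(B_q,x,u)\setminus X$ and substitute $y:=x-\chi_u+\chi_v\in B_q$ in (3.2). Since $x(X)-y(X)=1$, we obtain
$$\lambda=\omega[p](x)-\omega[p](y)\in K.$$
Thus $q\in K^V$, contrary to the choice of $p$. This proves the lemma for supported $x$.

It remains to show that every $z\in B$ is supported. The maximizers of $\omega$ are supported, so there is a supported $x$ nearest to $z$. If $x\ne z$, then $x(u)>z(u)$ for some $u$, because $x(V)=z(V)$. By (B1), some point $x-\chi_u+\chi_v\in B$ is nearer to $z$. That point is supported by what we have just proved, a contradiction. □

## 4 Concave Extensions

### 4.1 From the maximizers to the exchange property

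We need two more consequences of Lemma 2.1. An *upper level set* of $d\in\mathbf R^V$ is a set of the form $\{v\mid d(v)\ge\alpha\}$.

**Lemma 4.1** *Let $B$ be a base set.*

(1) *$-B$ is a base set.*

(2) *Let $X$ be an upper level set of $d$. If $x$ minimizes (resp. maximizes) $\langle d,z\rangle$ over $z\in B$, then it minimizes (resp. maximizes) $z(X)$ over $z\in B$.*

(Proof) (1) Let $x,y\in B$ and $x(u)<y(u)$. Put $T:=\{v\mid v\to u\}$, with arrows taken at $x$. By transitivity $V\setminus T$ is closed, so $x(T)\ge y(T)$. Since $u\in T$, some $v\in T$ has $x(v)>y(v)$, and $x+\chi_u-\chi_v\in B$. This is (B1) for $(-x,-y,u)$.

(2) At a minimizer, $s\to t$ implies $d(s)\le d(t)$, so $X$ is closed. At a maximizer, $V\setminus X$ is closed for the same reason. Apply Lemma 2.1(1) and the constancy of $z(V)$. □

**Lemma 4.2** *Let $\omega$ satisfy* (MAX)*, and let $x\in B_p$ and $y\in B_q$. Then $x(X)\le y(X)$ for every upper level set $X$ of $d:=q-p$.*

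(Proof) The function $t\mapsto\max\omega[p+td]$ is the upper envelope of the finitely many affine functions $\omega[p](z)+t\langle d,z\rangle$, $z\in B$. Hence there are $0=t_0<\dots<t_k=1$ and points $z_1,\dots,z_k$ with $z_i\in B_{p+td}$ for $t_{i-1}\le t\le t_i$.

Put $C_i:=B_{p+t_id}$. Comparing slopes shows that $z_i$ maximizes $\langle d,z\rangle$ over $C_{i-1}$ and minimizes it over $C_i$. By Lemma 4.1(2), the same holds for $z(X)$. Since $x\in C_0$ and $y\in C_k$, we get
$$x(X)\le z_1(X)\le\dots\le z_k(X)\le y(X).\qquad\square$$

**Theorem 4.3** *A function $\omega$ on a finite base set $B$ satisfies* (EXC) *if and only if it satisfies* (MAX)*.*

(Proof) Lemma 3.1 gives one direction. Assume (MAX), and let $x,y\in B$ with $x(u)>y(u)$. Put
$$S:=S(B,x,u),\qquad T:=S(-B,-y,u)=\{v\mid y+\chi_u-\chi_v\in B\}.$$
By Lemma 4.1(1), the function $z\mapsto\omega(-z)$ satisfies (MAX) on the base set $-B$. Applying the Support Lemma to $\omega$ and to this function, we obtain $p$ and $q$ with
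$$x-\chi_u+\chi_v\in B_p\quad(v\in S),\qquad y+\chi_u-\chi_v\in B_q\quad(v\in T). \tag{4.1}$$

By Lemma 2.1, the points in the first list minimize $z(S)$ over $B$, and those in the second maximize $z(T)$. Hence (4.1) remains true when $(p,q)$ is replaced by $(p-M\chi_S,\ q+M\chi_T)$ with $M\ge0$. This raises $d:=q-p$ by $2M$ on $S\cap T$, which contains $u$, and by at most $M$ elsewhere. Taking $M$ large, we may assume that
$$X:=\{v\mid d(v)\ge d(u)\}\subseteq S\cap T.$$

Lemma 4.2 gives $x(X)\le y(X)$. Since $u\in X$ and $x(u)>y(u)$, some $v\in X$ has $x(v)<y(v)$. For this $v$, (4.1) yields
$$\omega(x-\chi_u+\chi_v)-\omega(x)=p(u)-p(v),\qquad \omega(y+\chi_u-\chi_v)-\omega(y)=q(v)-q(u).$$
The right-hand sides add up to $d(v)-d(u)\ge0$, which proves (EXC). □

**Remark 4.1** This is [12, Theorem 4.4], with the condition read as a condition on $B_p$ itself. It does not suffice that each $\overline{B_p}$ be an integral base polytope, as the values $0,-1,0$ at $(2,0),(1,1),(0,2)$ show. □

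### 4.2 The extension theorem

**Theorem 4.4 (Extension Theorem [12, Theorem 4.6])** *For a real function $\omega$ on a finite base set $B$, the following are equivalent.*

(a) *$\omega$ satisfies* (EXC)*.*

(b) *There is a concave function $\overline\omega:\overline B\to\mathbf R$, equal to $\omega$ on $B$, such that $\operatorname{argmax}\overline\omega[p]$ is an integral base polytope for every $p\in\mathbf R^V$.*

(Proof) Assume (a) and take $\overline\omega:=\hat\omega$. The sets $\operatorname{argmax}\hat\omega[p]$ are integral base polytopes by (3.1) and Lemma 3.1. Given $x\in B$, the Support Lemma provides $p$ with $x\in B_p$. Then (3.1) gives
$$\omega[p](x)\le\hat\omega[p](x)\le\max\omega[p]=\omega[p](x),$$
so $\hat\omega(x)=\omega(x)$.

Assume (b), fix $p$, and write $\operatorname{argmax}\overline\omega[p]=\overline C$ with $C$ a base set. By Lemma 2.2, $C\subseteq\mathbf Z^V\cap\overline B=B$. Thus $\overline\omega[p]$ attains its maximum on $B$, and $B_p=B\cap\overline C=C$, again by Lemma 2.2. Hence (MAX) holds, and Theorem 4.3 gives (a). □

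### 4.3 Base polytopes and supermodularity

In [12], integral base polytopes are introduced by inequalities. It is classical that the two definitions agree (cf. [6], [9], [12, Theorem 2.1]). None of our proofs uses this fact, but we include the standard argument so that Theorem 4.4 is established under either definition.

For $g:2^V\to\mathbf Z$ with $g(\emptyset)=0$, let
$$P(g):=\{b\in\mathbf R^V\mid b(X)\ge g(X)\ (X\subseteq V),\ b(V)=g(V)\}.$$
The function $g$ is *supermodular* if $g(X)+g(Y)\le g(X\cup Y)+g(X\cap Y)$ for all $X,Y$. The submodular description is obtained by passing to $f(X):=g(V)-g(V\setminus X)$.

**Lemma 4.5** *The convex hulls of base sets are exactly the sets $P(g)$ with $g$ integer-valued, supermodular and zero at $\emptyset$.*

(Proof) Call $X$ *tight* at $x$ if $x(X)=g(X)$. Any $d$ is a multiple of $\chi_V$ plus a nonnegative combination of the characteristic vectors of its upper level sets. So a point of $P(g)$ at which these sets are tight minimizes $\langle d,\cdot\rangle$ over $P(g)$.

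Given a base set $B$, put $g(X):=\min_{x\in B}x(X)$. By Lemma 4.1(2), the upper level sets of $d$ are tight at any minimizer $x$ of $\langle d,\cdot\rangle$ over $B$. Thus every linear function has the same minimum on $\overline B$ and on $P(g)$, and these sets coincide. Taking $d=\chi_X+\chi_Y$ gives
$$g(X\cup Y)+g(X\cap Y)=x(X)+x(Y)\ge g(X)+g(Y).$$

Conversely, let $g$ be supermodular. Given $d$, list $V$ as $v_1,\dots,v_n$ in nonincreasing order of $d$. Put $V_j:=\{v_1,\dots,v_j\}$ and $x(v_j):=g(V_j)-g(V_{j-1})$. If $v_j$ is the last element of $X$, then $g(X)-g(X\setminus\{v_j\})\le x(v_j)$, so $x\in P(g)$ by induction on $|X|$. This integral point minimizes $\langle d,\cdot\rangle$. As $P(g)$ is bounded, it is the convex hull of the finite nonempty set $B:=\mathbf Z^V\cap P(g)$.

Finally, let $x,y\in B$ and $x(u)>y(u)$. By supermodularity the sets tight at $x$ are closed under intersection, so there is a smallest one, $S$, containing $u$. Since $x(S)\le y(S)$, some $v\in S$ has $x(v)<y(v)$. Every set containing $u$ but not $v$ has slack at least one at $x$. Hence $x-\chi_u+\chi_v\in B$. □

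## 5 Duality

Let $\omega:B_1\to\mathbf R$ and $\zeta:B_2\to\mathbf R$ be functions on base sets. Their concave and convex conjugates are
$$\omega^\circ(p):=\min_{x\in B_1}\big(\langle p,x\rangle-\omega(x)\big),\qquad \zeta^\bullet(p):=\max_{y\in B_2}\big(\langle p,y\rangle-\zeta(y)\big).$$
The convex closure $\check\zeta$ is the negative of the concave closure of $-\zeta$. The dual objective function is
$$\Psi(p):=\zeta^\bullet(p)-\omega^\circ(p)=\max\omega[-p]+\max\,(-\zeta)[p]. \tag{5.1}$$
A maximum over the empty set is $-\infty$.

**Theorem 5.1 (Fenchel-type Duality [12, Theorem 6.4])** *Let $\omega$ and $-\zeta$ satisfy* (EXC) *on finite base sets $B_1$ and $B_2$.*

(1) *We have*
$$\max_{x\in B_1\cap B_2}\big(\omega(x)-\zeta(x)\big)=\max_{b\in\overline{B_1}\cap\overline{B_2}}\big(\hat\omega(b)-\check\zeta(b)\big)=\inf_{p\in\mathbf R^V}\Psi(p). \tag{5.2}$$
*The common value is finite exactly when $B_1\cap B_2\ne\emptyset$, and the infimum is then attained.*

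(2) *If $\omega$ and $\zeta$ are integer-valued, all of* (1) *holds with $p$ restricted to $\mathbf Z^V$.*

(Proof) By (3.1) and (5.1), formula (5.2) holds with "$\le$" in place of each "$=$". It therefore suffices to compare its outer terms.

The set $B:=B_1+(-B_2)$ is a base set by Lemmas 3.1 and 2.3. Define $h:B\to\mathbf R$ by
$$h(z):=\max\{\omega(x)-\zeta(y)\mid x\in B_1,\ y\in B_2,\ x-y=z\}.$$
Maximizing $h[-p]$ amounts to maximizing $\omega[-p](x)$ and $(-\zeta)[p](y)$ independently. Hence
$$\max h[-p]=\Psi(p),\qquad \operatorname{argmax}h[-p]=\operatorname{argmax}\omega[-p]+\big(-\operatorname{argmax}\,(-\zeta)[p]\big).$$
By the same two lemmas, $h$ satisfies (MAX).

*Case 1: $B_1\cap B_2\neq\emptyset$.* Then $0\in B$, and the Support Lemma gives $p^*$ with $0\in\operatorname{argmax}h[-p^*]$. Thus
$$\Psi(p^*)=h(0)=\max_{x\in B_1\cap B_2}\big(\omega(x)-\zeta(x)\big).$$
If $\omega$ and $\zeta$ are integer-valued, so is $h$, and $p^*$ can be chosen integral.

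*Case 2: $B_1\cap B_2=\emptyset$.* Then $0\notin B$, and Lemma 2.2 gives $d\in\mathbf Z^V$ with $\langle d,z\rangle\ge1$ for all $z\in B$. For every positive integer $k$,
$$\Psi(kd)=\max h[-kd]\le\max h-k.$$
So the infimum is $-\infty$, already over $\mathbf Z^V$. □

**Remark 5.1** In [12] the concave closure is defined as $\inf_p(\langle p,b\rangle-\omega^\circ(p))$, which equals our $\hat\omega(b)$ by linear programming duality. The proof above does not depend on this equality. The closures enter only through the two inequalities in its first sentence, and these are immediate under either definition. □

**Remark 5.2** The separation theorems [12, Theorems 6.8 and 6.9] follow under the same hypotheses. If $\omega\le\zeta$ on $B_1\cap B_2$, Theorem 5.1 gives $p$ with $\Psi(p)\le0$. The affine function $\langle p,\cdot\rangle-\omega^\circ(p)$ then lies above $\omega$ on $B_1$ and below $\zeta$ on $B_2$. If instead $\omega^\circ\le\zeta^\bullet$ on $\mathbf R^V$, the theorem gives $x\in B_1\cap B_2$ with $\omega(x)\ge\zeta(x)$. Then $\langle\cdot,x\rangle-\omega(x)$ lies between $\omega^\circ$ and $\zeta^\bullet$. For integer-valued $\omega$ and $\zeta$, both affine functions can be taken with integer coefficients. □

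**Remark 5.3** The argument given for $h$ shows that the supremum convolution of two M-concave functions on finite base sets satisfies (MAX). By Theorem 4.3 it is M-concave, which is [12, Theorem 6.10]. □

## 6 Conclusion

Both theorems come from one step. When $p$ is lowered on the set $S(B_p,x,u)$ as far as $x$ remains a maximizer, one of the new maximizers differs from $x$ by a single exchange. The set therefore grows, and the step length is an integer when $\omega$ and $p$ are integral.

We have worked with finite domains, as Theorems 4.6 and 6.4 of [12] do. Finiteness enters, among other places, in the choice of $\lambda$ in Lemma 3.2 and in the subdivision of the segment in Lemma 4.2. The versions for unbounded domains (see [14]) are not treated here.

## References

[1] E. Baldwin and P. Klemperer, Understanding preferences: "demand types", and the existence of equilibrium with indivisibilities, *Econometrica* **87** (2019), 867–932.

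[2] A. Bouchet and W. H. Cunningham, Delta-matroids, jump systems, and bisubmodular polyhedra, *SIAM Journal on Discrete Mathematics* **8** (1995), 17–32.

[3] V. I. Danilov and G. A. Koshevoy, Discrete convexity and unimodularity, I, *Advances in Mathematics* **189** (2004), 301–324.

[4] V. Danilov, G. Koshevoy and K. Murota, Discrete convexity and equilibria in economies with indivisible goods and money, *Mathematical Social Sciences* **41** (2001), 251–273.

[5] A. W. M. Dress and W. Wenzel, Valuated matroids, *Advances in Mathematics* **93** (1992), 214–250.

[6] J. Edmonds, Submodular functions, matroids and certain polyhedra, in "Combinatorial Structures and Their Applications," Gordon and Breach, New York, pp. 69–87, 1970.

[7] A. Frank, A weighted matroid intersection algorithm, *Journal of Algorithms* **2** (1981), 328–336.

[8] A. Frank, An algorithm for submodular functions on graphs, *Annals of Discrete Mathematics* **16** (1982), 97–120.

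[9] S. Fujishige, "Submodular Functions and Optimization," 2nd ed., Elsevier, Amsterdam, 2005.

[10] A. S. Kelso and V. P. Crawford, Job matching, coalition formation, and gross substitutes, *Econometrica* **50** (1982), 1483–1504.

[11] X. Lang and Z. Yang, On general $\Omega^\flat$-discrete concave utility functions, arXiv:2612.38421, 2026.

[12] K. Murota, Convexity and Steinitz's exchange property, *Advances in Mathematics* **124** (1996), 272–311.

[13] K. Murota, Submodular flow problem with a nonseparable cost function, *Combinatorica* **19** (1999), 87–109.

[14] K. Murota, "Discrete Convex Analysis," SIAM, Philadelphia, 2003.

[15] K. Murota, A proof of the M-convex intersection theorem, *RIMS Kôkyûroku* **1371** (2004), 13–19.

[16] K. Murota and A. Shioura, Conjugacy relationship between M-convex and L-convex functions in continuous variables, *Mathematical Programming* **101** (2004), 415–433.

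[17] K. Murota and A. Shioura, On equivalence of M$^\natural$-concavity of a set function and submodularity of its conjugate, arXiv:1707.09091, 2017.

[18] K. Murota and A. Tamura, Note on Minkowski summation and unimodularity in discrete convex analysis, arXiv:2312.01822, 2023.
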